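\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Liouville theory and the nonlinear stability of learning at a finite signal speed}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a nonlinear theory of pipelined training, in which activations and errors cross a residual network at a finite speed while its parameters move. For diagonal linear networks, with any cost and any data, the field equations of Holanda and Cunha are the Liouville equation. They are conformally invariant, the error that reaches the input is the chiral stress tensor, and the fields are given in closed form by one Hill equation. The same equation majorizes the errors of every residual network. From this we prove a nonlinear stability theorem for any width, any smooth blocks and any momentum, at infinite and at finite depth. It involves two numbers: the known ratio $G$ of the round trip to the relaxation time, and a number $R$ that measures the size of the errors. The loss stays below its initial value and its gradient tends to zero if $R\le R_*=0.4392\ldots$, the square of the Laplace limit, and $G$ is below an explicit function of $R$. The constant $R_*$ is optimal. Above it, gradient descent can blow up in finite time on a smooth convex loss with arbitrarily small $G$, while a second network with exactly the same loss landscape converges. For diagonal networks with the cross-entropy cost, $R_*$ is the exact critical learning rate for convergence on all data and from all initializations. An exact identity also shows that a finite signal speed shrinks the effective initialization of a diagonal network, at every learning rate.
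\end{abstract}

\maketitle

\section{Introduction}

When signals need time to cross a neural network, an error returns through layers that have changed since the activation passed them. Holanda and Cunha~\cite{HC} describe this situation by a field theory in depth and training time, whose equations, the master system, have a finite signal speed $c$. They prove that gradient descent is linearly stable at an interpolating minimum if $G<\pi/2$, where $G$ is the round trip of the signals in units of the fastest relaxation time of the output. This concerns the end of training, where the errors vanish. It does not say whether a minimum is approached, or even whether the equations have a solution for all times. The symmetries that mix depth and time are also left open there.

Earlier work on delays is of two kinds. Exact thresholds are known for linear models~\cite{Giladi,Kosson,PipeMare}. In particular, Yang \emph{et al.}~\cite{PipeMare} show, in a linear model with a free sensitivity parameter, that a mismatch between the forward and backward weights lowers the stable learning rate. For nonconvex losses there are convergence rates at sufficiently small steps, both with stored weights~\cite{Huo,Ilin} and with the mismatch treated as a perturbation~\cite{Wu,Kong,Lee}. These rates allow stochastic gradients, which we do not treat, but they do not locate the point at which the nonlinear dynamics fails. Pehle and Slotine~\cite{Pehle} derive an energy balance for a different wave dynamics, which gives global contraction for linear--quadratic problems.

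Here we find this point by solving the field equations in the case that turns out to be extremal. (i) For any residual network and any momentum, a number $R$ controls the amplification of the errors in flight. If $R\le R_*=0.4392\ldots$, the amplification is at most $3.28$, and an explicit bound on $G$ then gives convergence, without linearization, convexity or interpolation (Theorem~1). The estimates hold for the algorithm with $N$ layers, with corrections of order $1/N$ (Theorem~5). (ii) For diagonal linear networks, the product of the activation and the error obeys
\begin{equation}
\label{liouville}
\big(c^{-2}\partial_t^2-\partial_\tau^2\big)\log|h\delta|=-2\lambda\,h\delta ,
\end{equation}
where $\lambda$ is the learning rate. This is the Liouville equation, and it reduces the theory to a delay equation on the boundary (Theorem~2). (iii) The predictor of such a network follows a delayed mirror flow plus a square, which determines its implicit bias (Theorem~3). (iv) For $R>R_*$ there is a second instability, a runaway in finite time that occurs however small $G$ is (Theorem~4). Hence $R_*$ is optimal, and stability is not a property of the loss landscape. For the cross-entropy cost, the two sides meet at the learning rate $\lambda=R_*$.

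The tools are classical. The solution of equation \eqref{liouville} is due to Liouville~\cite{Liouville}, its description by a Hill equation is standard in conformal field theory~\cite{GN}, and its blow-up curves have been studied in boundary-value problems~\cite{Godin}. The number $2R_*$ is the critical parameter of Bratu and Frank-Kamenetskii~\cite{Bratu,FK}. We bound delays by past displacements as in asynchronous optimization~\cite{TBA}, and prove Hardy inequalities from positive solutions~\cite{Beesack}. What we add is the occurrence of this structure in backpropagation, the comparison that extends it to every network, and the sharp threshold that results.

Section~\ref{sec_fronts} introduces the variables, and Sec.~\ref{sec_stability} proves the stability theorem. Section~\ref{sec_exact} contains the exact solution and Sec.~\ref{sec_runaway} the runaway. The Hardy inequalities are in Appendix~\ref{app_hardy}, and finite depth is treated in Appendix~\ref{app_discrete}.

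\section{Training on light fronts}
\label{sec_fronts}

\subsection{The master system}
We take the depth to be $\tau\in[0,1]$ and stack the samples into one vector $h$. The block $f(\tau,W,h)$ is $C^2$ and grows at most linearly in $h$, locally uniformly in $W$. The cost $\ell$ is $C^2$; for the diagonal networks below it need only be defined on the positive orthant. With $J=\partial f/\partial h$ and $B=\partial f/\partial W$, the master system of Ref.~\cite{HC} is
\begin{equation*}
\begin{split}
&\mu\,\partial_t^2W+\gamma\,\partial_tW=-B^T\delta,\\
&(\partial_t+c\,\partial_\tau)h=c\,f,\qquad(\partial_t-c\,\partial_\tau)\delta=c\,J^T\delta ,
\end{split}
\end{equation*}
with $h=x$ at the input and $\delta=\nabla\ell(h)$ at the output. The round trip is $T=2/c$, and the per-parameter learning rate is $\lambda=1/(\gamma c)$.

We replace $t$ by $u=t/T-\tau/2$, which is constant along a forward signal, and call a line of constant $u$ a \emph{front}. With $m=\mu/(\gamma T)$ and $V=\partial_uW$, the system becomes
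\begin{subequations}
\label{system}
\begin{align}
\label{weights}
&m\,\partial_uV+V=-2\lambda\,B^T\delta,\\
\label{forward}
&\partial_\tau h=f(\tau,W,h),&&h(0,u)=x,\\
\label{backward}
&(\partial_u-\partial_\tau)\delta=J^T\delta,&&\delta(1,u)=\nabla\ell(h(1,u)).
\end{align}
\end{subequations}
Gradient descent is the case $m=0$. On each front, equation \eqref{forward} is an ordinary forward pass with the profile $W^u=W(\cdot,u)$. The cost measured at the output is therefore exactly the loss $L[W^u]$ of this profile.

Training starts at $u=0$ from a continuous profile $W^0$, at rest and with no errors in flight. Thus $\delta$ and $V$ vanish for $u+\tau<1$, and we set $V=0$ for $u<0$. The equations are understood in integral form along their characteristics. Since $\delta$ is a locally Lipschitz functional of the past of $W$, and $W$ is a time integral of $B^T\delta$, Picard iteration gives a unique local solution. While $W$ is bounded, Gronwall's inequality bounds $h$ and $\delta$, and the solution continues. We say that it \emph{blows up} if $\sup_\tau|W|$ is unbounded as $u$ approaches a finite value. This happens in a finite training time $t$.

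\subsection{Errors referred to the input}
For a profile $w$, let $\Phi[w](\tau)=\partial h(\tau)/\partial x$, so that $\partial_\tau\Phi=J\Phi$. Define
\begin{equation}
g[w]=\Phi(1)^T\nabla\ell(h(1)),\qquad E[w](\tau)=\Phi(\tau)^{-1}B(\tau).
\end{equation}
The vector $g$ is the gradient of the loss with respect to the input, and the functional gradient is $\nabla L=E^Tg$. Along a solution we write $g(u)=g[W^u]$ and set
\begin{equation}
p=\Phi^T\delta,\qquad\Gamma=\Phi^{-1}\partial_u\Phi .
\end{equation}
Then $B^T\delta=E^Tp$. In the derivative of $p$ along a backward signal the terms with $J$ cancel:
\begin{equation}
\label{transport}
(\partial_u-\partial_\tau)\,p=\Gamma^Tp,\qquad p(1,u)=g(u).
\end{equation}
For $u+\tau\ge1$ this reads
\begin{equation}
\label{integral}
p(\tau,u)=g(u+\tau-1)+\int_\tau^1(\Gamma^Tp)(\sigma,u+\tau-\sigma)\,d\sigma .
\end{equation}
Synchronous training has $p=g(u)$. The pipeline departs from it in two ways. The error is old when it arrives, and it is deformed on the way by the motion $\Gamma$ of the network.

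\subsection{Two dimensionless numbers}
We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the norm of $L^2(0,1)$ in depth, and $d$ for the derivative with respect to the profile. Let $\mathcal U$ be a set of continuous profiles that is open in the supremum norm and contains $W^0$. Suppose that for all $w,\tilde w\in\mathcal U$, all $\tau$ and all variations $\xi$,
\begin{subequations}
\label{bounds}
\begin{align}
\label{bound_a}
&|g[w]|\le a,\qquad|E[w](\tau)|\le b_1,\\
\label{bound_b}
&\big|\Phi[w](\tau)^{-1}\,d\Phi[w](\tau)\xi\big|\le b_2\int_0^\tau|\xi|\,d\sigma,\\
\label{bound_kappa}
&\big\|E[w]^Tdg[\tilde w]\xi\big\|\le\kappa\|\xi\| .
\end{align}
\end{subequations}
These bounds play the role of the smoothness constant in the usual analysis of gradient descent. By the linearized forward equation, they hold with finite constants on every bounded $\mathcal U$. They hold on the whole space if the growth bound on $f$ and the local bounds on its derivatives are uniform in $W$, as for saturating or periodic parameters. We define
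\begin{equation}
R=\lambda\,a\,b_1b_2,\qquad G=2\lambda\kappa .
\end{equation}
When $\mathcal U$ shrinks to an interpolating minimum, the operator in \eqref{bound_kappa} becomes the Hessian of $L$, and $G$ becomes the number of Ref.~\cite{HC}. In the same limit $R\to0$, so that the linearization at such a minimum does not contain $R$.

\section{Nonlinear stability of any network}
\label{sec_stability}

\subsection{The stability theorem}
The function $s/\cosh s$ increases up to the root $s_*=1.1996\ldots$ of $s\tanh s=1$ and decreases beyond it. Its maximum is the Laplace limit $0.6627\ldots$, and we put
\begin{equation}
R_*=s_*^2\sech^2s_*=0.4392\ldots .
\end{equation}
For $R\le R_*$, let $s\in[0,s_*]$ solve $s^2=R\cosh^2s$, and let
\begin{equation}
\label{barrier}
\bar p(\tau)=a\,\frac{\cosh^2s}{\cosh^2s\tau},\qquad Q(\tau)=2s^2\sech^2s\tau .
\end{equation}
We shall use the identities
\begin{equation}
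\label{identities}
2\lambda b_1b_2\,\bar p=Q,\qquad\int_0^\tau Q\,d\sigma=2s\tanh s\tau=-\frac{\bar p'}{\bar p}.
\end{equation}

\textbf{Theorem 1.} \emph{Let $m\ge0$, $R\le R_*$ and $\varepsilon=\sech^2s-G>0$. As long as $W^u$ stays in $\mathcal U$, the solution does not blow up, $|p|\le\bar p$, and}
\begin{equation}
\label{descent}
L[W^U]+\frac{\varepsilon}{2\lambda}\int_0^U\|V\|^2du\le L[W^0].
\end{equation}
\emph{If $\mathcal U$ contains the set $\{L\le L[W^0]\}$, the solution exists for all times. If in addition $L$ is bounded below and its Hessian is bounded on $\mathcal U$ as an operator on $L^2(0,1)$, then $\|\nabla L[W^u]\|\to0$, and for $m=0$}
\begin{equation}
\label{rate}
\int_1^\infty\|\nabla L[W^u]\|^2du\le\frac{2\,(L[W^0]-\inf L)}{\lambda\varepsilon}.
\end{equation}
\emph{If \eqref{bound_kappa} holds in the pointwise form}
\begin{equation}
\label{pointwise}
\big|E[w](\tau)^Tdg[\tilde w]\xi\big|\le\kappa\int_0^1|\xi|\,d\sigma,
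\end{equation}
\emph{the same conclusions hold for $G<2s/\sinh2s$, with $\varepsilon=[1-G\sinh(2s)/(2s)]\sech^2s$.}

Since $\cosh^2s_*<3.28$, the conditions $R\le0.439$ and $G\le0.3$ suffice for every network and every momentum. The proof occupies the next two subsections, in which $W^u\in\mathcal U$ for $0\le u\le U$.

\subsection{Amplification of the errors}
By equation \eqref{weights}, $V$ is either $-2\lambda E^Tp$ or an exponential average of its past values at the same depth. Hence
\begin{equation}
\label{velocity}
|V(\tau,u)|\le2\lambda b_1\sup_{u'\le u}|p(\tau,u')| .
\end{equation}
Let $\omega(u)$ be the larger of $1$ and the supremum of $|p|/\bar p$ over the fronts up to $u$. Equations \eqref{bound_b}, \eqref{velocity} and \eqref{identities} give
\[
|\Gamma(\sigma,u)|\le2s\tanh(s\sigma)\,\omega(u).
\]
We integrate equation \eqref{transport} along a backward signal, starting from $|g|\le a=\bar p(1)$:
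\[
\log\frac{|p(\tau,u)|}{\bar p(\tau)}\le\int_\tau^12s\tanh(s\sigma)\,\big[\omega(u+\tau-\sigma)-1\big]d\sigma .
\]
Since $\omega-1\le\omega\log\omega$, it follows that
\[
\log\omega(u)\le2s\,\omega(U)\int_0^u\log\omega(u')\,du' .
\]
Gronwall's inequality gives $\omega=1$, that is, $|p|\le\bar p$. By \eqref{velocity} the velocity is bounded uniformly in time, which excludes blow-up.

\subsection{Descent of the loss}
Let $Z=E^T[g(u)-p]$ for $u+\tau\ge1$ and $Z=0$ elsewhere. Write $\langle\cdot,\cdot\rangle_U$ and $\|\cdot\|_U$ for the product and norm of $L^2([0,1]\times[0,U])$. We claim that
\begin{equation}
\label{defect}
2\lambda\|Z\|_U\le(1-\varepsilon)\|V\|_U .
\end{equation}
Take a field $Y$ supported in $u+\tau\ge1$, and put
\[
y(\sigma)=\int_0^\sigma\Big(\int_0^U|V(\tau,u)|^2du\Big)^{1/2}d\tau ,
\]
with $\tilde y$ defined from $Y$ in the same way. Then $\|y'\|=\|V\|_U$ and $\|\tilde y'\|=\|Y\|_U$. Equation \eqref{integral} splits $g(u)-p$ into a delay and a deformation.

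The delay is
\[
g(u)-g(u+\tau-1)=\int_0^{1-\tau}dg[W^{u-r}]V^{u-r}\,dr .
\]
At fixed $r$, its contribution to $|\langle Y,Z\rangle_U|$ is at most $\kappa\int\|Y^u\|\,\|V^{u-r}\|\,du$, by \eqref{bound_kappa}. After the Cauchy--Schwarz inequality in $u$ and integration over $r\in[0,1]$, the total is at most $\kappa\|\tilde y'\|\,\|y'\|$. Under \eqref{pointwise}, the same steps give $\kappa\,\tilde y(1)y(1)$.

For the deformation we use \eqref{bound_b} and $|p|\le\bar p$:
\[
|\Gamma^Tp|(\sigma,u')\le b_2\,\bar p(\sigma)\int_0^\sigma|V(\sigma',u')|\,d\sigma' .
\]
We multiply by $b_1|Y(\tau,u)|$, put $u'=u+\tau-\sigma\le u$, and apply the Cauchy--Schwarz inequality in $u$. Integration over $\tau<\sigma$ and $\sigma'<\sigma$ bounds the contribution by $b_1b_2\int\bar p\,\tilde y\,y\,d\sigma$. Altogether,
\begin{equation}
\label{bilinear}
2\lambda|\langle Y,Z\rangle_U|\le G\|\tilde y'\|\,\|y'\|+\int_0^1Q\,\tilde y\,y\,d\sigma .
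\end{equation}
The Hardy inequality \eqref{hardy1} bounds the last term by $\tanh^2s\,\|\tilde y'\|\,\|y'\|$. Since $G+\tanh^2s=1-\varepsilon$, this proves \eqref{defect}.

Under \eqref{pointwise}, the right-hand side of \eqref{bilinear} is replaced by the nonnegative symmetric form $G\tilde y(1)y(1)+\int Q\tilde yy$. Put $\vartheta=G\sinh(2s)/(2s)<1$. By \eqref{hardy2} and then \eqref{hardy1},
\[
\begin{split}
Gy(1)^2+\int Qy^2&\le\vartheta\|y'\|^2+(1-\vartheta)\int Qy^2\\
&\le\big[1-(1-\vartheta)\sech^2s\big]\|y'\|^2 .
\end{split}
\]
The Cauchy--Schwarz inequality for this form gives \eqref{defect} again.

Equation \eqref{weights} now yields the balance
\[
\frac{d}{du}\Big(L[W^u]+\frac{m}{4\lambda}\|V\|^2\Big)=-\frac{\|V\|^2}{2\lambda}+\int_0^1V\cdot Z\,d\tau .
\]
Integrating it and using \eqref{defect} proves \eqref{descent}. If $\mathcal U$ contains the sublevel set, a first exit is impossible: at the exit front the loss would still be at most $L[W^0]$, and $\mathcal U$ is open. The solution is then global.

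Finally, for $u\ge1$ we have $2\lambda\nabla L=2\lambda Z-V-m\,\partial_uV$. For $m=0$, the bounds \eqref{defect} and \eqref{descent} give \eqref{rate}. For $m>0$, let $\Lambda$ bound the Hessian and let $X^2=\int_1^U\|\nabla L\|^2du$. Pairing the identity with $\nabla L$ and integrating by parts gives
\[
2\lambda X^2\le2X\|V\|_U+m\Lambda\|V\|_U^2+C .
\]
The boundary term $C$ is independent of $U$, because $\nabla L$ and $V$ are uniformly bounded. So $X$ stays bounded as $U\to\infty$. In both cases $\|\nabla L\|$ is square integrable and Lipschitz in $u$, and it tends to zero. This completes the proof. $\square$

\subsection{Thermal interpretation}
The logarithm $\psi=\log(\bar p/a)$ of the amplification solves
\[
-\psi''=2R\,e^\psi,\qquad\psi'(0)=0,\qquad\psi(1)=0 .
\]
This is the temperature of a slab heated by an exothermic reaction, insulated at one face and cooled at the other~\cite{Bratu,FK}. An error changes the parameters that it passes, and the change amplifies the errors behind it. The input is the insulated face. The slab has no steady state beyond $2R_*=0.878\ldots$, where it explodes. We show next that linear networks realize this feedback exactly.

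\section{Exact solution for diagonal networks}
\label{sec_exact}

\subsection{The Liouville equation}
A diagonal linear network has $f=W\odot h$, with $W,h\in\mathbb R^d$ and the componentwise product. It is the residual form of a standard model of implicit bias~\cite{Woodworth}. We take $x=(1,\dots,1)$, so that the output is the predictor $\beta=e^\varphi$, with $\varphi=\int_0^1W\,d\tau$. We write $F(\varphi)=\ell(e^\varphi)$, so that $L[W]=F(\varphi)$.

Any data set reduces to this form. A sample $X_j$ has the activation $X_j\odot h$, and the combination $\delta=\sum_jX_j\odot\delta_j$ of the errors obeys equation \eqref{backward}, with $\ell(\beta)$ the total cost. Dense linear networks with $h(0)=\mathbb I$, $W^0=0$ and the squared distance to a symmetric target also reduce to it, since they stay diagonal in the eigenbasis of the target, as in Ref.~\cite{Saxe}.

Here $\Phi=B=\diag h$, so that
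\[
E=\mathbb I,\quad g=\nabla F,\quad p=h\odot\delta,\quad\Gamma=\diag\int_0^\tau V\,d\sigma .
\]
The bound $|p|\le\bar p$ can be proved for each coordinate separately, and $|\Gamma^Tp|\le\max_i|p_i|\int_0^\tau|V|$. Theorem~1 therefore holds, with \eqref{pointwise}, for
\begin{equation}
\label{diagonal_constants}
a=\sup\max_i|\partial_iF|,\quad b_1=b_2=1,\quad\kappa=\sup|\nabla^2F| .
\end{equation}

Now let $m=0$ and fix a coordinate $i$. We use the null coordinates $u$ and $v=u+\tau$, with $0\le u\le v\le u+1$, and define
\[
q(u,v)=\lambda h_i\delta_i,\qquad\rho(u,v)=\int_u^vq(u,v')\,dv' .
\]
The field $q$ vanishes for $v<1$. Since $V_i=-2q$, equation \eqref{transport} becomes
\begin{equation}
\label{first_order}
\partial_v\rho=q,\qquad\partial_uq=-2\rho q ,
\end{equation}
with $\rho(u,u)=0$ at the input. At the output,
\begin{equation}
\label{output}
q(u,u+1)=\lambda\,\partial_iF(\varphi(u)),\qquad\varphi_i'(u)=-2\rho(u,u+1).
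\end{equation}
Where $q\ne0$, equations \eqref{first_order} give $\partial_u\partial_v\log|q|=-2q$. This is equation \eqref{liouville}. The coordinates interact only through the cost at the boundary.

\subsection{The input error as a stress tensor}
Let $\mathcal T(u)=q(u,u)$ be the value of $q$ at the input.

\textbf{Theorem 2.} \emph{Before blow-up, the chiral conservation law}
\begin{equation}
\label{chiral}
-\partial_u\rho-\rho^2=\mathcal T(u)
\end{equation}
\emph{holds at every depth. Let $\Theta(\cdot,v)$ solve the Hill equation}
\begin{equation}
\label{hill}
\partial_u^2\Theta+\mathcal T(u)\,\Theta=0,\qquad\Theta=1,\ \ \partial_u\Theta=0\ \text{ at }u=v .
\end{equation}
\emph{Then $\Theta>0$, and}
\begin{equation}
\label{solution}
q=\frac{\mathcal T(v)}{\Theta(u,v)^2},\qquad\rho=\frac{\partial_u\Theta}{\Theta}.
\end{equation}
\emph{The field equations reduce to the second of equations \eqref{output} and the delay equation}
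\begin{equation}
\label{closure}
\mathcal T(u+1)=\lambda\,\partial_iF(\varphi(u))\,\Theta(u,u+1)^2 ,
\end{equation}
\emph{with $\mathcal T=0$ on $[0,1)$.}

Proof: differentiating the definition of $\rho$ and using \eqref{first_order} gives
\[
\partial_u\rho=-q(u,u)-\int_u^v2\rho\,\partial_{v'}\rho\,dv'=-\mathcal T(u)-\rho^2 .
\]
The positive function $\Theta=\exp[-\int_u^v\rho(u',v)\,du']$ therefore solves \eqref{hill}. By \eqref{first_order}, $q\Theta^2$ is independent of $u$, and at $u=v$ it equals $\mathcal T(v)$. Evaluating it at the output gives \eqref{closure}. $\square$

The bulk equations \eqref{first_order} are invariant under the conformal group. For increasing $C^3$ functions $A(u)$ and $C(v)$, substitution shows that
\[
\tilde q=A'C'\,q(A,C),\qquad\tilde\rho=A'\rho(A,C)-\frac{A''}{2A'}
\]
is again a solution. The left-hand side of \eqref{chiral} transforms into
\[
\tilde{\mathcal T}=A'^2\,\mathcal T(A)+\frac12\Big[\frac{A'''}{A'}-\frac32\Big(\frac{A''}{A'}\Big)^2\Big].
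\]
This is the law of a stress tensor, with its Schwarzian derivative. The group contains the Lorentz boosts of depth and training time, and it is broken only by the boundary conditions.

\subsection{Implicit bias}
In the same units of time, synchronous training is the mirror flow $(1/\beta_i)'=2\lambda\,\partial_i\ell$. Its counterpart at a finite speed involves
\[
M_i(r,u)=\int_u^{r+1}q(r,v)\,dv ,
\]
the integral of $q$ over the errors that are in flight on the front $r$ and will still be in flight on the front $u$.

\textbf{Theorem 3.} \emph{For every cost and every learning rate, before blow-up,}
\begin{equation}
\label{mirror}
\frac{d}{du}\frac1{\beta_i}=2\int_{(u-1)_+}^u\Big[\lambda\,\partial_i\ell(\beta(r))+\frac{M_i(r,u)^2}{\beta_i(r)}\Big]dr .
\end{equation}
\emph{If $\ell$ depends only on the predictions $X\beta$, then $\beta(u)$ is the unique minimizer of $\sum_i[\beta_i/\alpha_i(u)-\log\beta_i]$ among the positive predictors with the same predictions. Here $\alpha(0)=\beta(0)$, and every $\alpha_i(u)$ is positive and nonincreasing.}

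Proof: put $\rho_1=\rho(r,r+1)$, so that $\rho(r,u)=\rho_1-M_i$. Equations \eqref{first_order} and \eqref{output} give
\[
\partial_rM_i=\lambda\beta_i\partial_i\ell-\rho_1^2+(\rho_1-M_i)^2,\qquad(1/\beta_i)'=2\rho_1/\beta_i .
\]
Hence $\partial_r(M_i/\beta_i)=\lambda\,\partial_i\ell+M_i^2/\beta_i$. Now $M_i$ vanishes at $r=(u-1)_+$ and equals $\rho(u,u+1)$ at $r=u$, so that integration gives \eqref{mirror}. Define $1/\alpha_i(u)$ as $1/\beta_i(0)$ plus the time integral of the term with $M_i^2$ in \eqref{mirror}. Then $1/\beta-1/\alpha$ lies in the range of $X^T$, which is the optimality condition of the strictly convex problem. $\square$

Synchronous training solves the same problem with $\alpha=\beta(0)$. A finite speed thus acts as a smaller initialization. Changes of the effective initialization are known for noise, finite steps and momentum~\cite{Pesme,Even,Papazov}. Here the change has one sign, for all data and at every learning rate.

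\section{Runaway above the threshold}
\label{sec_runaway}

\subsection{Blow-up in finite time}
For $R>R_*$, the function $\sqrt R\cosh s-s$ has a positive minimum. The sequence
\begin{equation}
s_0=0,\qquad s_{j+1}=\sqrt R\,\cosh s_j
\end{equation}
therefore tends to infinity. Let $n=n(R)$ be the first index with $s_n\ge9$.

\textbf{Theorem 4.} \emph{Consider a diagonal network with $m=0$, and let $R>R_*$. Suppose that the solution exists on $[0,U+1]$ and that $\lambda\,\partial_iF(\varphi(u))\le-R$ for $0\le u\le U$. Then}
\begin{equation}
\label{lifespan}
U<n+\tfrac14,\qquad0\le\varphi_i(U)-\varphi_i(0)\le18\,U .
\end{equation}
\emph{In particular, for $d=1$ the solution blows up no later than the front $n+2$ if $\lambda F'(\varphi)\le-R$ whenever $|\varphi-\varphi(0)|\le18(n+1)$.}

Proof: we bound the speed of the output from above and from below. Put $P=-\rho$. By \eqref{first_order}, $q$ keeps its sign along each backward signal. For $v\le U+1$ we therefore have $P\ge0$, so that $|q|$ grows along these signals, and $-q\ge R$ for $1\le v\le U+1$.

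For $v_1<v_2\le U+1$ and $(v_2-1)_+\le u\le v_1$, let $S(u)=P(u,v_2)-P(u,v_1)\ge0$. The stress tensor cancels from the difference of two copies of \eqref{chiral}:
\begin{equation}
\label{riccati}
S'=S^2+2P(u,v_1)\,S .
\end{equation}
Thus $S'\ge S^2$. Since $S$ stays finite up to $u=v_1$,
\begin{equation}
\label{schwarz}
S(u)\le\frac1{v_1-u}.
\end{equation}
For $u\le\min(U,\frac12)$ we take $v_1=1$ and $v_2=u+1$. As $P(u,1)=0$, this gives $\varphi_i'\le4$.

Next let $\frac12\le u_0\le u_1\le\min(U,u_0+\frac14)$, and take $v_1=u_0+\frac12$ and $v_2=u_0+1$. Then $S(u_0)\ge R/2$ and $S(u_1)\le4$, so that \eqref{riccati} gives
\[
2\int_{u_0}^{u_1}P(u,v_1)\,du\le\log(8/R).
\]
The bound \eqref{schwarz}, now with $v_2=u+1$, gives $P(u,u+1)\le P(u,v_1)+1/(v_1-u)$. Adding the two estimates,
\begin{equation}
\label{quarter}
\varphi_i(u_1)-\varphi_i(u_0)\le\log(32/R)<4.3 .
\end{equation}
For $U\ge\frac12$, the total change is at most $2+4.3(4U-1)\le18U$. This proves the second part of \eqref{lifespan}.

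For the lower bound we show that $-\mathcal T\ge s_j^2$ on $[j,U+1]$. This holds for $j=0$. If it holds for $j$, then for $j+1\le v\le U+1$ the comparison principle for \eqref{chiral}, integrated backward from $P(v,v)=0$, gives
\[
P(u,v)\ge s_j\tanh[s_j(v-u)] .
\]
Hence $\Theta(v-1,v)\ge\cosh s_j$, and \eqref{closure} gives $-\mathcal T(v)\ge s_{j+1}^2$. This completes the induction, and it also shows that $\varphi_i'\ge2s_j\tanh s_j$ on $[j,U]$. If $U\ge n+\frac14$, then $\varphi_i$ increases on $[n,n+\frac14]$ by at least $\frac92\tanh9>4.3$, contrary to \eqref{quarter}.

For the last statement, suppose that the solution exists on $[0,n+2]$. By the second part of \eqref{lifespan} and continuity, $\varphi$ stays in the given interval up to $u=n+1$. This contradicts the first part. $\square$

For the squared error with $W^0=0$ and target $\beta^*$, we have $F'=\beta(\beta-\beta^*)$. At any $\lambda>0$, the hypothesis holds once $\beta^*$ is large. So \emph{at every finite signal speed the master system has solutions that blow up, already for a scalar linear network with the squared error}.

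\subsection{Optimality of the constants}
\textbf{Corollary 1.} \emph{Let $R>R_*$ and $0<G<1$. There is a smooth convex loss $L$ that attains its minimum and is the loss of two different networks. The first has the constants $R$ and $G$ on the whole space, and pipelined gradient descent blows up from some profile $W^0$. For the second, it converges from every profile, in the sense of Theorem~1.}

Proof: put $a=R/\lambda$ and $\kappa=G/(2\lambda)$. Choose a smooth $F$ with a minimum, with $|F'|\le a$ and $0\le F''\le\kappa$, and with $F'=-a$ on $(-\infty,0]$. Let $L[W]=F(\int W)$. The first network is $f=Wh$ with the cost $F(\log h)$. By Theorem~4 it blows up if $\int W^0\le-18(n+1)$. The second is $f=W$ with $x=0$ and the cost $F$. It has $b_2=0$, hence $s=0$, and Theorem~1 applies. $\square$

Thus $R_*$ cannot be increased, however small $G$ is. Moreover, no condition on the function $L$ alone can decide the stability of the pipeline. In this example the Hessian of $L$ vanishes in a whole neighborhood of $W^0$, and a model based on delayed gradients of $L$ sees a constant force there.

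At the other end, $R=0$, Theorem~1 requires $G<1$. This is optimal for a bound that is uniform in the momentum, as the heavy-ball threshold of Ref.~\cite{HC} suggests. To see it, take $f=e(\tau)W$ with $\int e^2=1$, $x\ne0$, $W^0=0$ and $\ell=\kappa h^2/2$. The Laplace transform of the output is $(mz+1)x/\chi(z)$, where
\[
\chi(z)=mz^2+z+G\int_0^1e(\tau)^2\exp[-(1-\tau)z]\,d\tau .
\]
With $\bar r=\int(1-\tau)e^2$, the implicit function theorem in the variable $\sqrt m\,z$ gives a root
\[
z=i\sqrt{G/m}+\frac{G\bar r-1}{2m}+O(m^{-3/2}).
\]
If $G>1$, we can concentrate $e$ near the input so that $G\bar r>1$. The output is then unbounded for large $m$.

\subsection{The critical learning rate for cross-entropy}
Let each sample $j$ have positive features $X_{ji}$ and a nonempty set $C_j$ of correct outputs. A diagonal network assigns to the output $i$ a probability proportional to $X_{ji}\beta_i$. Its cross-entropy is the mean over $j$ of
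\begin{equation}
\label{cross_entropy}
\log\sum_iX_{ji}e^{\varphi_i}-\log\sum_{i\in C_j}X_{ji}e^{\varphi_i},
\end{equation}
which need not be convex.

\textbf{Corollary 2.} \emph{If $\lambda<R_*$, then for every dimension, data set, initialization and momentum, the solution is global, the loss never exceeds its initial value, and its gradient tends to zero. If $\lambda>R_*$, pipelined gradient descent blows up from $W^0=0$ for a data set with one sample and $d=2$.}

Proof: the loss is nonnegative. The gradient of \eqref{cross_entropy} is a difference of two probability vectors, so that $a=1$ in \eqref{diagonal_constants}. Its Hessian is a difference of two matrices $\diag\pi-\pi\pi^T$, each between $0$ and $\frac12\mathbb I$, so that $\kappa=\frac12$. Hence $R=G=\lambda$. For $\lambda<R_*$,
\[
G\,\frac{\sinh2s}{2s}=\frac{s^2}{\cosh^2s}\,\frac{\sinh s\cosh s}{s}=s\tanh s<1 ,
\]
and the pointwise form of Theorem~1 applies on the whole space.

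For $\lambda>R_*$, take $X=(e^{-K},1)$ and $C=\{1\}$. Then $F=\log(1+e^\zeta)$ with $\zeta=K+\varphi_2-\varphi_1$. Fix $R\in(R_*,\lambda)$, and choose $\zeta_0$ such that $\lambda\,\partial_1F\le-R$ for $\zeta\ge\zeta_0$. In the second coordinate $q\ge0$, so that $\rho\ge0$, and \eqref{first_order} gives $q\le\lambda$ and $\varphi_2'\ge-2\lambda$. Suppose that the solution exists on $[0,n+2]$. As long as $\zeta\ge\zeta_0$ and $u\le n+1$, the bounds \eqref{lifespan} give $\zeta(u)\ge K-(18+2\lambda)u$. For $K>\zeta_0+(18+2\lambda)(n+1)$, the hypothesis of Theorem~4 therefore holds with $U=n+1$, a contradiction. $\square$

The data that cause the runaway are those on which the network is confidently wrong, so that the error is large and the curvature is small. Since $G\le\lambda$ throughout this family, the linear criterion $G<\pi/2$ would admit learning rates more than three times the critical one.

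\section{Conclusion}

Learning at a finite signal speed has two instabilities. One is caused by the age of the errors and is controlled by the curvature, through $G$. The other is caused by their amplification in a moving network and is controlled by their size, through $R$. Bounds on these two numbers give convergence for any residual network and any momentum. The extremal dynamics for $R$ is the Liouville equation, which diagonal linear networks obey exactly. It supplies the conformal symmetry of their field theory, an exact law for their implicit bias, and the optimal threshold $R_*$.

Some cases are not settled here. We have shown that the two ends of the stable region in the $(R,G)$ plane are optimal, but we do not claim this for the curve between them. Blow-up is proved at infinite depth and without momentum. Like that of Ref.~\cite{HC}, our pipeline uses the full batch and stores neither weights nor activations. Storing activations, as training with minibatches requires, changes equation \eqref{transport} and may change the constant. Finally, we do not know whether dense linear networks remain exactly solvable when their matrices do not commute.

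\appendix

\section{Two Hardy inequalities}
\label{app_hardy}
Let $y(0)=0$ and $y'\in L^2(0,1)$, and let $Q$ be as in \eqref{barrier}. Then
\begin{align}
\label{hardy1}
&\int_0^1Qy^2\,d\tau\le\tanh^2s\,\|y'\|^2,\\
\label{hardy2}
&\frac{2s}{\sinh2s}\,y(1)^2\le\|y'\|^2-\int_0^1Qy^2\,d\tau .
\end{align}
For $s=0$, where $2s/\sinh2s$ is read as $1$, both are immediate. Let $s>0$.

For the first, put $y_0=\tanh s\tau-s\tau\sech^2s$. Then $y_0'>0$ on $[0,1)$, $y_0'(1)=0$ and $-y_0''=Q\tanh s\tau$. Since $s\tau\ge\tanh s\tau$, we have $y_0\le\tanh^2s\,\tanh s\tau$, and hence
\[
\int_\tau^1Qy_0\,d\sigma\le\tanh^2s\;y_0'(\tau).
\]
The Cauchy--Schwarz inequality gives $y(\sigma)^2\le y_0(\sigma)\int_0^\sigma y'^2/y_0'$. Multiplying by $Q(\sigma)$ and exchanging the integrals proves \eqref{hardy1}.

For the second, $z=2s/\sinh2s\tau$ satisfies $z'+z^2=-Q$, and $zy^2\to0$ at $\tau=0$. Integration by parts gives
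\[
0\le\int_0^1(y'-zy)^2d\tau=\|y'\|^2-z(1)y(1)^2-\int_0^1Qy^2\,d\tau .
\]

\section{Finite depth}
\label{app_discrete}
The pipeline of Ref.~\cite{HC} with $N$ layers and momentum $\theta\in[0,1)$ performs, simultaneously for $k=1,\dots,N$,
\[
\begin{split}
h_k&\leftarrow h_{k-1}+f_k(W_k,h_{k-1})/N,\\
\delta_k&\leftarrow(\mathbb I+J_{k+1}/N)^T\delta_{k+1},\\
W_k&\leftarrow W_k+\theta(W_k-W_k^{\rm old})-(1-\theta)\frac\lambda NB_k^T\delta_k ,
\end{split}
\]
with $h_0=x$, $J_{N+1}=0$ and $\delta_{N+1}=\nabla\ell(h_N)$. A superscript $j$ denotes the front, that is, the values used by layer $k$ at step $j+k$. The forward pass on a front is exact for the parameters $W^j$. Training starts at rest, and the first error leaves the output on the front $0$. Write $\Delta^j=W^{j+1}-W^j$.

Let $\Phi_k=\partial h_k/\partial x$, $\Phi_{N+1}=\Phi_N$, $E_k=\Phi_k^{-1}B_k$ and $g=\Phi_N^T\nabla\ell$. We replace $\int d\tau$ by $N^{-1}\sum_k$ in the norms and in \eqref{bounds}, so that again $\nabla L=E^Tg$. Suppose that, on a convex set containing $W^0,\dots,W^K$, the $\Phi_k$ are invertible, the bounds \eqref{bounds} hold, and the Hessian of $L$ is bounded by $\Lambda$. Define $s$, $\bar p$ and $Q$ from
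\[
R=\lambda ab_1b_2\,(1+1/N)^2 .
\]

\textbf{Theorem 5.} \emph{If $R\le R_*$, then for every $N$ and $\theta$,}
\[
L[W^K]+\frac N\lambda\Big(\sech^2s-G-\frac{\lambda\Lambda}{2N}\Big)\sum_{j<K}\|\Delta^j\|^2\le L[W^0].
\]

Proof: put $\eta=1/(N+1)$, $\bar p_k=\bar p(k\eta)$ and $I_k=[k\eta,(k+1)\eta]$. The first identity in \eqref{identities} becomes $2\lambda b_1b_2\bar p/N^2=\eta^2Q$. For $p_k=\Phi_k^T\delta_k$, the backward update reads
\[
p_k^{j+2}=\big[(\Phi_k^j)^{-1}\Phi_k^{j+2}\big]^Tp_{k+1}^j,\qquad p_{N+1}^j=g^j\quad(j\ge0).
\]
We integrate \eqref{bound_b} along the segments from $W^j$ to $W^{j+1}$ to $W^{j+2}$. The matrix in brackets then differs from $\mathbb I$ by at most $e^{\omega}-1$, where
\[
\omega=\frac{b_2}N\sum_{i\le k}\big(|\Delta_i^j|+|\Delta_i^{j+1}|\big).
\]

Suppose that $|p_i|\le\bar p_i$ on all fronts up to $j+1$. Then $|\Delta_i|\le\lambda b_1\bar p_i/N$ on these fronts. Since $Q$ decreases and $\tanh$ increases,
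\[
\omega\le\eta^2\sum_{i\le k}Q(i\eta)\le2s\eta\tanh sk\eta\le\log\frac{\bar p_k}{\bar p_{k+1}} .
\]
Hence $|p_k^{j+2}|\le\bar p_k$, and by induction this bound holds on every front up to $K$. Since $\bar p$ is log-concave, we also have
\begin{equation}
\label{increment}
|p_k^{j+2}-p_{k+1}^j|\le\omega\int_0^1\bar p_k^{\,r}\,\bar p_{k+1}^{\,1-r}dr\le\frac\omega\eta\int_{I_k}\bar p\,d\sigma .
\end{equation}

Put $\Sigma=\sum_{j<K}\|\Delta^j\|^2$, and let $\langle\cdot,\cdot\rangle$ be the product in depth. Taylor's formula gives
\[
L[W^K]-L[W^0]\le\sum_{j<K}\langle E^Tp+E^T(g-p),\Delta^j\rangle+\frac\Lambda2\Sigma .
\]
The update of the parameters gives
\[
\sum_j\langle E^Tp,\Delta^j\rangle=-\frac{N}{\lambda}\sum_j\frac{\langle\Delta^j-\theta\Delta^{j-1},\Delta^j\rangle}{1-\theta}\le-\frac N\lambda\Sigma .
\]
Wherever $\Delta_k^j\ne0$, we telescope along the backward signal:
\[
\begin{split}
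g^j-p_k^j={}&g^j-g^{j-2(N+1-k)}\\
&-\sum_{l=k}^N\big(p_l^{j-2(l-k)}-p_{l+1}^{j-2(l-k)-2}\big).
\end{split}
\]
The first line consists of at most $2N$ increments of $g$. By \eqref{bound_kappa} and the Cauchy--Schwarz inequality in $j$, it contributes at most $2N\kappa\Sigma=(N/\lambda)G\Sigma$.

For the second line, let $\nu_k=(\sum_{j<K}|\Delta_k^j|^2)^{1/2}$. Let $y$ be the continuous function with $y(0)=0$, slope $\nu_k$ on $I_{k-1}$ for $1\le k\le N$, and slope $0$ on $I_N$. Then $\|y'\|^2=\eta N\Sigma$. By \eqref{increment}, the Cauchy--Schwarz inequality in $j$ and the monotonicity of $y$, the contribution is at most
\[
\frac{2b_1b_2}{N^2\eta^3}\sum_{l=1}^Ny(l\eta)^2\int_{I_l}\bar p\,d\sigma\le\frac1{\lambda\eta}\int_0^1Qy^2\,d\sigma .
\]
By \eqref{hardy1} this is at most $(N/\lambda)\tanh^2s\;\Sigma$. Adding the terms proves the theorem. $\square$

\end{document}
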